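# CERTIFIED REJECTION ALONG A LINEAGE: A SHARP ρ ln²(1/ρ) LAW FOR ONE-PASS AUDITS AT SMALL ERROR LEVELS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Certified early rejection abandons losing prompts while guaranteeing that a run keeps its best validation count with probability $1-\alpha$. Its known ceiling covers score-blind audits, which ignore how earlier candidates scored on each row. We determine how far that ceiling can be exceeded on a fixed stream of small mutations. Each candidate differs from its parent on at most a fraction $\rho$ of the $n$ binary rows and trails the seed by at least $\gamma$ in accuracy. A rejected parent is only partly known.

Put $\Lambda=\ln(1/\alpha)/\gamma^2$, and assume that $\rho$ is small, $\gamma\le\rho/3$, $\alpha\le\rho$ and $n\ge\Lambda$. In the worst case, score-blind audits read $\Theta(\Lambda)$ rows per candidate. The best procedure that knows $\gamma,\rho$ and never revisits a candidate reads $\Theta(\Lambda\rho\ln^2(1/\rho))$. The constant tends to $6/\pi^2$ when $\rho\to0$ and $\ln(1/\alpha)/\ln(1/\rho)\to\infty$. The lower bound covers every adaptive choice of rows, and the matching procedure is valid on every fixed stream. Requiring each audit to be valid given its history raises the cost to $\Theta(\min\{\Lambda,\sqrt{\rho n\Lambda}\})$. Allowing revisits lowers it to $O(\Lambda\rho\ln(1/\rho))$.

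## 1 INTRODUCTION

A prompt optimizer spends most of its task-model calls scoring candidates that it will not return. Anonymous (2027) shows that many of these calls can be skipped safely, and computes the largest saving available to a score-blind audit. On that paper's GEPA runs, a simple rule already comes within 1.3 points of this ceiling. A much larger saving must therefore use other information.

The obvious source is the candidate's parent. If an edit changes a fraction $\rho$ of the outcomes, comparison with a fully evaluated parent reduces the variance to at most $\rho$. But early rejection removes the evaluations that this comparison needs. In the recorded streams of Anonymous (2027), even the returned prompt has an ancestor that would have been rejected in 21–27 of 54 GEPA runs. We ask how many rows must be read when each candidate is close to its parent and whole lines of descent are rejected.

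**One guarantee, four costs.** The procedure of Anonymous (2027) has three restrictions. It is score-blind, each audit is valid given everything before it, and a rejected candidate is never reopened. Table 1 removes them in turn while keeping the same guarantee for the run.

Table 1: Optimal worst-case expected rows per candidate, with $\Lambda=\ln(1/\alpha)/\gamma^2$, for small $\rho$, $\gamma\le\rho/3$, $\alpha\le\rho$ and $n\ge\Lambda$.

| procedures | rows per candidate | share of rows if $n=\Theta(\Lambda)$ |
|---|---|---|
| score-blind | $\Theta(\Lambda)$ | $\Theta(1)$ |
| fresh (valid given the history) | $\Theta(\min\{\Lambda,\sqrt{\rho n\Lambda}\})$ | $\Theta(\sqrt\rho)$ |
| one-pass | $\Theta(\Lambda\rho\ln^2(1/\rho))$ | $\Theta(\rho\ln^2(1/\rho))$ |
| with revisits | $O(\Lambda\rho\ln(1/\rho))$ | $O(\rho\ln(1/\rho))$ |

**Contributions.** All are under the assumptions of Table 1.

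- **A lower bound for every one-pass procedure.** Partial knowledge of the ancestors costs a factor of order $\ln^2(1/\rho)$, however adaptively the rows are chosen (Theorem 1).
- **A matching procedure.** Reading each sampled row at several generations, separated by log-uniform lags, attains the bound. The constants agree at $6/\pi^2$ as $\rho\to0$ and $\ln(1/\alpha)/\ln(1/\rho)\to\infty$.
- **The price of fresh audits.** Validity given the history forces a square-root law. When $n\ge\Lambda/\rho$, it leaves at most a constant-factor gain from the lineage (Theorem 2).
- **The price of a single pass.** Revisits save at least one logarithmic factor (Proposition 3).

**Practical takeaway.** On a fixed stream of small edits, choose the rows read on a losing candidate with its descendants in mind. The guarantee for the run permits this reuse of randomness.

## 2 RELATED WORK

**Certified evaluation.** The setting, the score-blind ceiling and the single-witness argument for a whole run are from Anonymous (2027), which relates that argument to Anthony & Salehzadeh Nobari (2026). Auditing differences from a known reference is standard in election audits (Stark, 2020). Balachandran (2026) exploits low disagreement between two models to certify an update. Our tests use the betting construction of Waudby-Smith & Ramdas (2024), and our lower bounds use the change-of-measure inequality for adaptive sampling (Kaufmann et al., 2016).

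**Estimating slowly changing quantities.** Partial replacement of a sample over time is classical (Patterson, 1950). Dharangutte & Musco (2021) reduce the cost of dynamic trace estimation in proportion to the step size. Gokhale et al. (2026) treat general slowly varying sequences and variable steps. In root-mean-square norm our steps have size $\sqrt\rho$, so bounds of that form give a factor $\sqrt\rho$.

Woodruff et al. (2022) sum estimated differences over a binary tree, in the manner of multilevel Monte Carlo (Giles, 2008). Their matching lower bounds for this method leave logarithmic factors open. Their idea, combined with the triangle inequality for Hamming distance, also yields the order of our one-pass upper bound. Our contributions are the necessity of both logarithms for adaptive procedures, the sharp constant, and the separations in Table 1. The link between allocating measurements and effective resistance is known (Ghosh et al., 2008), and it guides both halves of the main proof.

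## 3 METHOD

### 3.1 SETTING

**Streams.** A stream consists of a fully evaluated seed $x_0\in\{0,1\}^n$ and candidates $x_1,\dots,x_m\in\{0,1\}^n$, fixed before any audit randomness is drawn. Each candidate arrives with the name of its parent, an earlier member of the stream. Its *depth* is its number of generations from the seed. Write $\mu(x)$ for the mean of $x$, $T_j=n\mu(x_j)$ for the count, and $\operatorname{dist}(x,y)$ for the fraction of rows on which two vectors differ.

A stream is a *$(\gamma,\rho)$-lineage* if every candidate is within distance $\rho$ of its parent and has mean at most $\mu(x_0)-\gamma$.

**Procedures.** In turn $j$, a *one-pass* procedure reads entries of $x_j$, choosing them from everything seen so far. It then rejects the candidate or completes its evaluation. The retained count starts at $B_0=T_0$. Rejection leaves it unchanged, and completion sets $B_j=\max(B_{j-1},T_j)$. The procedure is *certified* if
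$$\mathbb P\big(B_m<\max_jT_j\big)\le\alpha$$
on every stream, whether or not it is a lineage. This is the conclusion of Theorem 3 of Anonymous (2027) at tolerance zero. We compare three other classes.

- A one-pass procedure is *fresh* if, given any history of reads and random choices, turn $j$ rejects each vector of count above $B_{j-1}$ with probability at most $\alpha$. Applying this to a best candidate shows that it is certified.
- A fresh procedure is *score-blind* if each turn uses a new uniformly random row order and sees the outcomes without their row identities.
- A certified procedure *with revisits* may read any entry of the stream at any time. It returns the best count that it has fully evaluated.

**Cost.** The cost of a procedure is the supremum, over $(\gamma,\rho)$-lineages of all lengths, of its expected number of reads divided by $m$. Procedures may depend on $n,\gamma,\rho,\alpha$. The infimal costs in the four classes satisfy $c_{\rm blind}\ge c_{\rm fresh}\ge c_{\rm pass}\ge c_{\rm revisit}$.

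Put $\ell=\ln(1/\rho)$, $L=\ln(1/\alpha)$ and $\Lambda=L/\gamma^2$. Throughout, we assume
$$0<\rho\le\rho_0,\qquad 0<\gamma\le\rho/3,\qquad 0<\alpha\le\rho,\qquad n\ge\Lambda, \tag{1}$$
where $\rho_0$ is a sufficiently small absolute constant. The letter $C$ denotes absolute constants that may change between occurrences.

### 3.2 THE COST OF ONE PASS

**Theorem 1 (One-pass law).** *Under (1),*
$$\Big(1-\frac{C\ln\ell}{\ell}\Big)\frac6{\pi^2}\,\rho\ell^2\Lambda\ \le\ c_{\rm pass}\ \le\ \Big(1+\frac C{\sqrt\ell}\Big)\Big(1+\sqrt{\frac\ell L}\Big)^2\frac6{\pi^2}\,\rho\ell^2\Lambda .$$
*In particular, $c_{\rm pass}=\Theta(\rho\ell^2\Lambda)$, and the constant tends to $6/\pi^2$ as $\rho\to0$ and $L/\ell\to\infty$.*

The proof is in Appendices B and C. Its idea is to view generations as the nodes of an electrical network. Reading a row again after $s$ generations measures a difference with variance at most $\rho s$, so it buys an edge of conductance about $1/(\rho s)$. Every candidate needs enough conductance to its distant past.

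For the lower bound, we hide an improvement of candidate $j$ among its ancestors, giving the step $k$ generations back a share roughly proportional to $1/k$. Summed over all targets $j$, the information in one read has the same bound at every lag. No way of choosing lags can exceed it.

For the upper bound, we use the current generated by this logarithmic potential as the weights of an unbiased estimator. Both constants come from
$$\int_0^\infty\frac{\ln^2(1+v)}{v^2}\,dv=\int_0^\infty\ln^2\Big(1+\frac1v\Big)dv=\frac{\pi^2}{3}. \tag{2}$$

### 3.3 FRESH AUDITS

**Theorem 2 (The price of freshness).** *Under (1), $c_{\rm blind}=\Theta(\Lambda)$ and $c_{\rm fresh}=\Theta(\min\{\Lambda,\sqrt{\rho n\Lambda}\})$.*

A fresh audit must allow for an improvement placed entirely on rows that earlier audits missed. It therefore cannot treat their samples as representative. Up to constants, the best response is either to audit blindly or to evaluate one generation in full at regular intervals (Appendix D).

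### 3.4 REVISITING REJECTED CANDIDATES

**Proposition 3 (Revisits save a logarithm).** *Under (1), $c_{\rm revisit}=O(\rho\ell\Lambda)$.*

When two reads of a row disagree, a procedure with revisits can locate a change by bisection. A one-pass procedure learns only that a change occurred somewhere in between (Appendix E).

## 4 DISCUSSION

**What the score-blind ceiling leaves open.** Let $n$ be a constant multiple of $\Lambda$, so that score-blind audits must read a constant share of the rows. Under (1), the optimal one-pass share tends to zero with $\rho$, and Theorem 1 gives its rate. If parents were fully known at no charge, Lemma 4 below would cost only $O(\rho\Lambda)$. The squared logarithm is the price of having to acquire that knowledge during the run.

### 4.1 LIMITATIONS

The results concern fixed streams of binary outcomes and give no guarantee for live search. The savings need known bounds $\gamma$ and $\rho$, although validity does not depend on their being correct. We do not determine the rate for $\alpha$ much larger than $\rho$, and we do not claim that Proposition 3 is tight. The bounds are for small $\rho$. We ran no experiments and claim no gain at the few hundred rows used in most runs of Anonymous (2027).

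## A TWO TESTS

Let $x$ be the current candidate, $\mu=\mu(x)$, and $\beta$ the retained count divided by $n$.

**Lemma 4 (Paired audit).** *Fix a known vector $z\in\{0,1\}^n$, $v\in[\gamma,1]$ and $\delta\in(0,1)$. There is an audit that rejects with probability at most $\delta$ whenever $\mu\ge\beta$. If $\mu\le\beta-\gamma$ and $\operatorname{dist}(x,z)\le v$, it makes at most $8v(\ln(1/\delta)+1)/\gamma^2$ reads in expectation.*

*Proof.* Draw independent uniform rows $I$, and put $X=\beta-\mu(z)-x(I)+z(I)$ and $a=\gamma/(4v)\le1/4$. Reject when the running product of $1+aX$ reaches $1/\delta$, unless every row has already been read. Here $|aX|\le1/2$ and $\mathbb EX=g:=\beta-\mu$. If $g\le0$, the product is a nonnegative supermartingale, and Ville's inequality gives the first claim.

In the second case, $\mathbb EX^2\le v+g^2\le v+g$. Since $\ln(1+u)\ge u-u^2$ for $|u|\le1/2$,
$$\mathbb E\ln(1+aX)\ge ag-a^2(v+g)\ge ag/2\ge\gamma^2/(8v).$$
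Each increment is at most 1, so Wald's identity gives the bound. □

Put $L'=\ln(2/\alpha)$, $\theta=\sqrt{\ell/L'}\le1$ and $\lambda=2(L'+\ell/\theta)/\gamma$.

**Lemma 5 (A test that permits reuse).** *Let $w_1,w_2,\dots$ be finitely many independent variables with $\sum\mathbb Ew_i=\mu$ and $\lambda|w_i|\le\eta\le1/2$. Let $\beta$ depend on them arbitrarily. Reject if $e^{\lambda\beta}\Pi\ge2/\alpha$, where $\Pi=\prod(1-\lambda w_i)$. Then $\mathbb P(\text{reject},\ \beta\le\mu)\le\alpha/2$. If*
$$\sum\mathbb Ew_i^2\le\frac{(1-\eta)\gamma^2}{2(\sqrt{L'}+\sqrt\ell)^2}, \tag{3}$$
*then also $\mathbb P(\text{no rejection},\ \beta\ge\mu+\gamma)\le\rho$.*

*Proof.* We have $\mathbb E\Pi\le e^{-\lambda\mu}$. The first event implies $e^{\lambda\mu}\Pi\ge2/\alpha$, so Markov's inequality bounds it.

The coefficients of the series of $(1-u)^{-\theta}$ are nonincreasing. Hence, for $|u|\le\eta$,
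$$(1-u)^{-\theta}\le1+\theta u+\frac{\theta(1+\theta)u^2}{2(1-\eta)}.$$
The right side of (3) equals $(1-\eta)\gamma/((1+\theta)\lambda)$, so $\mathbb E\Pi^{-\theta}\le e^{\theta\lambda(\mu+\gamma/2)}$. The second event implies $\Pi^{-\theta}>e^{\theta(\lambda(\mu+\gamma)-L')}$. Its probability is therefore at most $e^{\theta(L'-\lambda\gamma/2)}=\rho$. □

**The two-step rule.** Apply Lemma 5 to each candidate. If it does not reject, run Lemma 4 with $z=0$, $v=1$, $\delta=\alpha/2$ and new randomness.

Suppose that the hypotheses of Lemma 5 other than (3) hold on every stream. Fix a best candidate. The best count is lost only if that candidate is rejected while $\beta<\mu$, which has probability at most $\alpha$. The rule is therefore certified. On a lineage where (3) holds, the second step costs $O(\rho\Lambda)$ per candidate in expectation.

## B THE UPPER BOUND IN THEOREM 1

**The weights.** Put $\kappa=3/\pi^2$. For integers $k\ge0$ and $s\ge1$, define
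$$F_{k,s}=\kappa\int_k^{k+1}\!\int_{k+s}^{k+s+1}\frac{\ln(v/u)}{(v-u)^2}\,dv\,du .$$

**Lemma 6.** *For every integer $t\ge1$, $\sum_{k<t\le k+s}F_{k,s}=1$. Moreover, $sF_{k,s}\le C$, and*
$$\sum_s s^2F_{k,s}^2\le\frac\kappa{k+1}+\frac C{(k+1)^2},\qquad \sum_s\sqrt s\,F_{k,s}\le\frac C{\sqrt{k+1}} .$$

*Proof.* The first sum is the integral over $0<u<t<v$. Substituting $v=wu$ and integrating over $t/w<u<t$ gives $\kappa\int_1^\infty\ln^2w/(w-1)^2\,dw=1$, by (2).

The function $\ln(v/u)/(v-u)=\int_0^1((1-w)u+wv)^{-1}dw$ decreases in both arguments. The integral of $1/(v-u)$ over the square defining $F_{k,s}$ is
$$\int_0^1\frac{2s(1-w)}{s^2-w^2}\,dw\le\frac{1+s^{-2}}s .$$
For $k\ge1$ we therefore have $F_{k,s}\le\kappa(1+s^{-2})\ln(1+s/k)/s^2$. This gives $sF_{k,s}\le C$ and
$$s^2F_{k,s}^2\le\kappa^2\,\frac{\ln^2(1+s/k)}{s^2}+\frac{3\kappa^2}{k^2s^2}.$$
Both $\ln^2(1+s/k)/s^2$ and $\ln(1+s/k)/s^{3/2}$ decrease in $s$. Their sums are at most their integrals over $(0,\infty)$, which are $\pi^2/(3k)$ and $C/\sqrt k$. This proves the bounds for $k\ge1$. For $k=0$, use $F_{0,1}\le1$ and $F_{0,s}\le(1+\ln(s+1))/(s-1)^2$ for $s\ge2$. □

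**The reads.** Put $D=\lceil1/\rho\rceil$, $H=\sum_{s\le D}1/s=\ell+O(1)$ and $R=\lceil\sqrt\ell\,\rceil$. Attach $M$ independent *tracers* to every integer $t$, with $M$ chosen below. A tracer consists of a uniform row $I$ and independent lags $S_1,\dots,S_R$, where $\mathbb P(S_r=s)=1/(sH)$ for $1\le s\le D$. It requests row $I$ at depths $t,t-S_1,\dots,t-S_R$.

On each candidate we read all rows requested at its depth. Only finitely many tracers are involved, and they can be drawn before the turn begins. The expected number of requests is $M(R+1)$.

**The estimator.** Consider a candidate at depth $h$. Let $y_k$ be its $k$-th ancestor, with $y_0$ the candidate itself and $y_k=x_0$ for $k\ge h$. For $0\le k<D$, put $G_k=\sum_{s\ge D-k}F_{k,s}$. Each tracer attached to $h-k$ supplies an independent copy of
$$Z_k=G_ky_k(I)+\frac1R\sum_{r=1}^R\mathbf 1\{k+S_r<D\}\,HS_rF_{k,S_r}\big(y_k(I)-y_{k+S_r}(I)\big).$$
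Every entry used here has been read, and $|Z_k|\le C\ell$.

Let $\tilde y_k=y_k$ for $k<D$ and $\tilde y_k=0$ otherwise. By the identity in Lemma 6, on every stream,
$$\sum_{k<D}\mathbb EZ_k=\sum_{k,s}F_{k,s}\,\mu(\tilde y_k-\tilde y_{k+s})=\sum_{t\ge1}\mu(\tilde y_{t-1}-\tilde y_t)=\mu(y_0).$$

On a lineage, $\operatorname{dist}(y_k,y_{k+s})\le\rho s$. Write $\mathbb EZ_k^2=\mathbb E(\mathbb E[Z_k\mid I])^2+\mathbb E\operatorname{Var}(Z_k\mid I)$. Minkowski's inequality bounds the first term, and independence of the lags bounds the second:
$$\mathbb EZ_k^2\le\Big(G_k+\sum_sF_{k,s}\sqrt{\rho s}\Big)^2+\frac{\rho H}R\sum_ss^2F_{k,s}^2 .$$
Lemma 6 gives $G_k\le C/\sqrt{(k+1)(D-k)}$, so $\sum_kG_k^2\le CH/D\le C\rho\ell$. Hence
$$\sum_{k<D}\mathbb EZ_k^2\le C\rho\ell+\frac{\rho H}R(\kappa H+C)\le V:=\Big(1+\frac C{\sqrt\ell}\Big)\frac{\kappa\rho\ell^2}R .$$

**The decision.** Let $\eta=C_1/\sqrt\ell$, with $C_1$ a large absolute constant, and take
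$$M=\Big\lceil\frac{2(\sqrt{L'}+\sqrt\ell)^2\,V}{(1-\eta)\gamma^2}\Big\rceil .$$
Apply the two-step rule to the $MD$ variables $Z_k/M$. Since $\lambda/M\le\gamma/V$ and $\gamma\le\rho$, we have $\lambda|Z_k|/M\le CR/\ell\le\eta\le1/2$ on every stream. The procedure is therefore certified.

On a lineage, (3) holds by the choice of $M$. The cost is at most
$$M(R+1)+C\rho\Lambda\le\Big(1+\frac C{\sqrt\ell}\Big)\,2\kappa\rho\ell^2\,\frac{(\sqrt L+\sqrt\ell)^2}{\gamma^2}.\qquad\square$$

## C THE LOWER BOUND IN THEOREM 1

For laws $P,Q$ of a transcript and any event $E$, data processing gives
$$\mathrm{KL}(P\|Q)\ge P(E)\ln\frac1{Q(E)}-\ln2. \tag{4}$$
We include the procedure's random choices in the transcript. By the chain rule, the left side is the $P$-expected sum of the conditional divergences of the individual reads.

**A random lineage.** Fix $\varepsilon\in[1/\ell,1]$ and an integer $W\ge1$ with $18\rho W\le\varepsilon^2$. Choose an integer $g\in[(1+\varepsilon)\gamma n,(1+\varepsilon)\gamma n+2]$ such that $n'=n-g$ is even. By (1), $\gamma n\ge3\ell/\rho$, so $g\le3\gamma n\le\rho n$.

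The seed is 1 on $g$ special rows and on half of the $n'$ ordinary rows. Its count is $b=g+n'/2$. The candidates form a path $y_0,\dots,y_W$, where $y_0$ is the seed with its special rows set to 0.

Under $P$, each ordinary row $i$ has an independent flip time $\tau_i\in\{1,\dots,W,\infty\}$, with
$$P(\tau_i=t)=r:=(1-1/\ell)\rho\qquad(1\le t\le W).$$
The vector $y_t$ is $y_0$ with the rows satisfying $\tau_i\le t$ flipped.

Let $\mathcal B$ be the event that some $y_t$ has count more than $\varepsilon\gamma n$ from $n'/2$, or that some step flips more than $\rho n$ rows. Outside $\mathcal B$, the stream is a $(\gamma,\rho)$-lineage.

Each count has variance at most $2\rho Wn$. Bernstein's inequality bounds each of its one-sided deviations of size $\varepsilon\gamma n$ by
$$\exp\big(-\varepsilon^2\gamma^2n/(6\rho W)\big)\le e^{-3\gamma^2n}. \tag{5}$$
It bounds the probability that a given step is too large by $e^{-\rho n/(3\ell^2)}\le e^{-3\gamma^2n}$. Since $3W\le1/\alpha\le e^{\gamma^2n}$,
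$$P(\mathcal B)\le e^{-2\gamma^2n}\le\alpha^2,\qquad nP(\mathcal B)\le\alpha^2\Lambda .$$
The last inequality holds because $ue^{-2u}$ decreases for $u\ge L$. If a procedure has cost $c$, its total number $N$ of reads thus satisfies
$$\mathbb E_PN\le(W+1)(c+\rho^2\Lambda). \tag{6}$$

**Hidden improvements.** Now take $\varepsilon=1/\ell$ and $W=\lfloor1/(\rho\ell^4)\rfloor$, and fix a certified one-pass procedure. We may assume $c\le\rho\ell^2\Lambda$. Then (6) gives $\mathbb E_PN\le4n/\ell^2$. With $P$-probability at least $1-4/\ell^2$, every candidate is therefore rejected.

Put $A=(1+4/\ell)\gamma$. For each integer $j\in[W/\ell,W]$, define
$$\delta_{j,t}=\frac A{\ln(j+1)}\ln\Big(1+\frac1{j-t+1}\Big)\qquad(1\le t\le j).$$
These numbers increase in $t$, sum to $A$, and are at most $C\rho/\ell$. Let $\sigma_i=1$ if ordinary row $i$ starts at 0, and $\sigma_i=-1$ otherwise. Under $Q_j$, the flip times are independent with
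$$Q_j(\tau_i=t)=r+\sigma_i\delta_{j,t}\qquad(1\le t\le j),$$
and all candidates after $y_j$ are zero vectors.

The expected count of $y_j$ under $Q_j$ is $n'/2+n'A\ge b+\varepsilon\gamma n$. The bound (5) still applies, so $y_j$ beats the seed with probability at least $1-\alpha$. In that case, rejecting all of $y_0,\dots,y_j$ loses the best count. Hence all of them are rejected with $Q_j$-probability at most $2\alpha$.

Let $K_j$ be the divergence of the transcript through the turn of $y_j$, from $P$ to $Q_j$. By (4) and $L\ge\ell$,
$$K_j\ge(1-C/\ell)L. \tag{7}$$

**The information in one read.** Given any transcript, the flip times remain independent. Reads of $y_0$, reads of special rows and repeated reads contribute no divergence. Neither does a read of a row already seen to have flipped: in one pass, all its remaining accessible values are known.

Any other read is of an ordinary row $i$ at some $y_t$. The row was last seen unflipped at some $y_a$ with $a<t$, where $a=0$ if it has never been read. Call this a read of type $(a,t)$, and put $s=t-a$. For $t\le j$, write
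$$\Delta=\sum_{a<u\le t}\delta_{j,u}=\frac A{\ln(j+1)}\ln\Big(1+\frac s{j-t+1}\Big),\qquad\Delta_0=\sum_{u\le a}\delta_{j,u}.$$
The conditional probabilities $p$ and $q$ of seeing a flip, under $P$ and $Q_j$, satisfy
$$p=\frac{rs}{1-ra},\qquad q-p=\sigma_i\,\frac{\Delta+p\Delta_0}{1-ra-\sigma_i\Delta_0}.$$

Monotonicity of $\delta_{j,u}$ gives $\Delta_0\le a\Delta/s$. Also $rW\le\ell^{-4}$ and $\Delta_0\le\rho$. It follows that $|q-p|\le(1+C/\ell)\Delta$. Since $\Delta\le C\rho s/\ell$, both $p$ and $q$ equal $(1+O(1/\ell))\rho s$, which is $O(\ell^{-4})$. The divergence of the read is thus
$$\int_p^q\frac{v-p}{v(1-v)}\,dv\le\Big(1+\frac C\ell\Big)\frac{\Delta^2}{2\rho s}.$$

**Summing over targets.** For every type $(a,t)$, (2) gives
$$\frac1s\sum_{j\ge t}\ln^2\Big(1+\frac s{j-t+1}\Big)\le\frac1s\int_0^\infty\ln^2\Big(1+\frac sv\Big)dv=\frac{\pi^2}3 .$$
Each $K_j$ is an expectation under the same law $P$, so we may sum over $j$ read by read:
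$$\sum_{W/\ell\le j\le W}K_j\le\Big(1+\frac C\ell\Big)\frac{\pi^2A^2}{6\rho\ln^2(W/\ell)}\;\mathbb E_PN .$$
By (7), the left side is at least $(1-C/\ell)WL$. Since $\ln(W/\ell)=\ell-O(\ln\ell)$,
$$\mathbb E_PN\ge\Big(1-\frac{C\ln\ell}\ell\Big)\frac6{\pi^2}\,W\rho\ell^2\Lambda .$$
Together with (6), this proves the lower bound. □

## D PROOF OF THEOREM 2

**Score-blind audits.** Lemma 4 with $z=0$, $v=1$ and $\delta=\alpha$ costs $O(\Lambda)$. Its draws can be simulated from a random row order. After $k$ distinct reads, repeat a uniformly chosen earlier outcome with probability $k/n$, and otherwise read the next row.

For the lower bound, use the single candidate $y_0$ of Appendix C, with $\varepsilon=1$. Suppose that the expected number of reads is at most $n/8$. Then the audit rejects within $n/4$ reads with probability at least $1/2$. At count $b+1$, this probability is at most $\alpha$.

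During these reads, the conditional success probabilities at the two counts lie in $[1/5,4/5]$ and differ by at most $6\gamma$. Each read has divergence at most $C\gamma^2$, so (4) forces $\Omega(\Lambda)$ expected reads. Since also $n/8\ge\Lambda/8$, we get $c_{\rm blind}=\Theta(\Lambda)$.

**Fresh audits: upper bound.** Put $S=\lceil\sqrt{n/(\rho\Lambda)}\,\rceil$ and draw a uniform residue modulo $S$. Fully evaluate every candidate whose depth has that residue. Every other candidate has a fully evaluated ancestor, possibly the seed, within $S$ generations. Apply Lemma 4 with that ancestor as $z$, with $v=\min(1,\rho S)$ and $\delta=\alpha$.

This procedure is fresh, and its cost is at most $n/S+C\rho S\Lambda=O(\sqrt{\rho n\Lambda})$. The score-blind audit gives the other term of the minimum.

**Fresh audits: lower bound.** Use the random lineage of Appendix C with $\varepsilon=1$ and
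$$W=\Big\lfloor\min\Big\{\frac1{18\rho},\sqrt{\frac n{\rho\Lambda}}\Big\}\Big\rfloor .$$
By (6), it suffices to prove $\mathbb E_PN\ge\rho\Lambda W^2/C$. Since $\rho\Lambda W^2\le n$, we may assume $\mathbb E_PN\le n/32$.

Fix $1\le j\le W$. Call a history before $y_j$ *good* if it contains at most $n/8$ reads and gives $\mathcal B$ conditional probability at most $\alpha$. By Markov's inequality, the history is good with probability at least $1-1/4-\alpha\ge1/2$.

Condition on a good history. The retained count is $b$. Let $U$ be the set of ordinary rows that start at 0 and have never been read. The entries of $y_j$ on $U$ are independent Bernoulli variables with mean $p=rj$, independent of its other entries.

Define $Q$ by changing each zero of $y_j$ in $U$ to a one, independently with probability $32\gamma$. Outside $\mathcal B$, the original count is at least $b-4\gamma n$, and $U$ contains at least $n'/2-n/8-n/18\ge n/4$ zeros. By Chernoff's bound, more than $4\gamma n$ of them are changed, except with probability $e^{-\gamma n}\le\alpha$. So the count exceeds $b$ with $Q$-probability at least $1-2\alpha$. Freshness gives $Q(\text{reject})\le3\alpha$.

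Only reads in $U$ distinguish the two laws. With $q=p+32\gamma(1-p)$, each has divergence at most
$$\frac{(q-p)^2}{q(1-q)}\le\frac{C\gamma^2}{\rho j}.$$
Under $P$, either this turn makes at least $n/2\ge\rho j\Lambda$ reads in expectation, or it rejects with probability at least $1/2$. In the second case, (4) forces at least $\rho j\Lambda/C$ expected reads. Averaging over histories and summing over $j$ gives $\mathbb E_PN\ge\rho\Lambda W^2/C$. □

## E PROOF OF PROPOSITION 3

**Reduction to a path.** Walk around the parent tree from the seed, traversing each edge twice. Pad the walk with copies of the seed to obtain $z_0,\dots,z_{m'}$, where $m'\le4m$ is a power of two. Every candidate appears. On a lineage, consecutive vectors are within distance $\rho$.

Let $2^K$ be the largest power of two at most $\min\{m',1/(\rho\ell)\}$, so $K\le C\ell$. Split $[0,m')$ into *blocks* of length $2^K$.

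**A decomposition of each row.** Fix a row $i$. For a dyadic interval $J=[a,a')$ inside a block, define a function $\psi_J$ on its integer points. If $|J|=1$ or $z_a(i)=z_{a'}(i)$, let $\psi_J$ be the constant $z_a(i)$. Otherwise concatenate the functions of the two halves.

For $|J|\ge2$, let $\phi_J$ be the concatenation of the functions of the two halves minus $\psi_J$. If $t$ lies in block $J_0$, telescoping gives
$$z_t(i)=\psi_{J_0}(t)+\sum_{t\in J\subseteq J_0,\ |J|\ge2}\phi_J(t). \tag{8}$$

We have $|\phi_J|\le1$. Moreover, $\phi_J$ vanishes unless the two endpoints agree and the midpoint differs from them. Let $f_J$ be the fraction of rows with this pattern. Refine the grid one level at a time. Each occurrence of the pattern adds two changes of value to the sampled sequence. On a lineage, therefore,
$$f_J\le\rho|J|/2,\qquad\sum_Jf_J\le\rho m'/2 .$$

An interval whose endpoints disagree has exactly one half with that property. So computing $\phi_J$ takes three reads, plus at most $2K$ when the pattern occurs. Computing $\psi_{J_0}$ takes two reads, plus at most $K$ when the endpoints disagree. Since $K\rho2^K\le C$, each takes $O(1)$ expected reads at a uniform row of a lineage.

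**Sampling.** Read $\lceil8\ell/\rho\rceil$ independent uniform pilot rows on every candidate, and let $\hat f_J$ be the empirical frequencies. With a large absolute constant $C_2$, compute each $\phi_J$ on
$$n_J=\lceil C_2\ell(\hat f_J+\rho)\Lambda\rceil$$
new independent uniform rows. Compute each $\psi_{J_0}$ on $n_0=\lceil C_2\Lambda\rceil$ further such rows.

The pilot costs $O(m\ell/\rho)$, which is $O(m\rho\ell\Lambda)$ because $\Lambda\ge\rho^{-2}$. The samples of the $\phi_J$ cost $O(m\rho\ell\Lambda)$ in expectation, by the bound on $\sum f_J$. If there are several blocks, there are $O(m\rho\ell)$ of them, and their samples obey the same bound. If there is only one, both endpoints are the seed and its samples are free.

**The decision.** For a candidate at position $t$, apply the two-step rule to the sampled values $\psi_{J_0}(t)/n_0$ and $\phi_J(t)/n_J$. Given the pilot, they are independent, and their means sum to $\mu(z_t)$ by (8). Each is at most $1/(C_2\rho\ell\Lambda)\le1/(2\lambda)$ in absolute value. This holds on every stream, so the procedure is certified.

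On a lineage, Chernoff's bound gives $\mathbb P(f_J>2(\hat f_J+\rho))\le\rho^2$. Except with probability $K\rho^2\le\rho$, the sum of second moments is thus at most
$$\frac1{n_0}+\sum_{J\ni t}\frac{f_J}{n_J}\le\frac{1+2K/\ell}{C_2\Lambda}.$$
For large $C_2$, this satisfies (3) with $\eta=1/2$. The second step is then needed with probability at most $2\rho$, and it adds $O(\rho\Lambda)$ expected reads per candidate. □
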